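# How Many Examples Do Graph Neural Networks Need to Learn an Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wittig et al. (2026) proved that a message-passing neural network (MPNN) with small regularized loss on a suitable finite training set approximates a target algorithm on graphs of every size. Their training set is a cover of the input space, and its size can be a tower of exponentials in the number of layers. We show that, with a different regularizer, $O(P(J\log(2pB)+\log(1/\varepsilon)))$ examples suffice for uniform error $\varepsilon$. Here $P$ is the number of parameters, $J$ the total depth, $p$ the width, and $B$ a bound on the weights. The result holds for every algorithm that the architecture expresses, and it is optimal up to logarithmic factors among all learning rules. The regularizer is given by an explicit formula, is Lipschitz in the parameters, and does not depend on the target. We do not know how to evaluate it efficiently. With relative error, the guarantee extends to unbounded features and to sum aggregation with unbounded degrees. Finally, we show that the usual regularizers cannot achieve such a bound: Lipschitz certificates and weight decay both need exponentially many examples for some targets.

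---

Neural algorithmic reasoning trains neural networks, most often MPNNs, to carry out graph algorithms. An algorithm is correct on every input, so the natural goal is a worst-case guarantee: small loss on finitely many examples should force small error on all graphs.

Nerem et al. (2025) obtained such a guarantee for the Bellman–Ford algorithm. The main theorem of Wittig et al. (2026, Theorem 2) gives one for general targets. It places the inputs in a totally bounded pseudo-metric space, trains on a cover of that space, and penalizes a certificate for the Lipschitz constant of the network.

This generality is expensive. For max aggregation with four layers and scalar attributes, the cover has at least $2^{127}-1$ elements, and each further layer adds an exponential (Appendix E.4). The admissible loss is inversely proportional to the size of the cover. The theorem also requires a certificate bound for the target, and it does not apply to unnormalized sums on graphs of unbounded degree.

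**Present work** We bound the training set in terms of the description complexity of the target, with no reference to the size of the input space.

1. For arbitrary classes of real-valued functions, we construct a regularizer under which the number of examples is logarithmic in the inverse prior mass near the target. A variant serves all accuracies at once; see Section 2.1.
2. For ReLU MPNNs, we obtain training sets of size $\tilde O(PJ)$ for every expressible target. In the setting of Wittig et al., we also bound the order of the training graphs; see Section 2.2.
3. We show that every learning rule needs $\Omega(PJ)$ examples in the worst case; see Section 3.1.
4. We prove that the worst-case size under the certificate regularizer is $(1/\varepsilon)^{\Theta(P)}$, and that weight decay can need a number of examples exponential in the width; see Section 3.2.

*Thus, up to logarithmic factors, the worst-case number of chosen examples needed to learn an MPNN-expressible algorithm on all graphs is the number of parameters times the depth.*

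Related work is discussed in Appendix A.

## 1 Background

**Notation** Let $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{t,0\}$. Throughout, $\mathcal X$ is a non-empty set, $\mathcal F\subseteq\mathbb R^{\mathcal X}$ is a hypothesis class, and $f^*\colon\mathcal X\to\mathbb R$ is the target. We write $\|f\|_\infty=\sup_x|f(x)|$. Training sets are finite multisets, and
$$\ell_S(f,g)=\sum_{x\in S}|f(x)-g(x)|.$$

**Loss and certification** For a regularizer $R\ge0$ and $\eta>0$, the loss is
$$\mathcal L_X(f)=\frac{1}{|X|}\,\ell_X(f,f^*)+\eta R(f).$$
A multiset $S$ *certifies $f^*$ to accuracy $\varepsilon$ with margin $\gamma$* if, for every non-empty training set $X\supseteq S$, every $\eta\in(0,1/|X|]$, and every $f\in\mathcal F$,
$$\mathcal L_X(f)<\inf_{\mathcal F}\mathcal L_X+\eta\gamma\quad\Longrightarrow\quad\|f-f^*\|_\infty\le\varepsilon .$$

**The covering theorem** Wittig et al. assume that a pseudo-metric $d$ on $\mathcal X$ has finite covering numbers $\mathcal N(\mathcal X,d,r)$ and that each hypothesis $f_\theta$ is $B_\theta$-Lipschitz. The target is a uniform limit of hypotheses with $B_\theta\le B^*$, and $R=\sigma(B_\theta-B^*)$. For $\varepsilon\in(0,1)$, let $X$ be a smallest $r$-cover with $r=\varepsilon/(6(1+B^*))$. They prove that loss below $\min\{\varepsilon/(3|X|),\eta r\}$ implies uniform error below $\varepsilon$.

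**MPNNs** An input is a pair $(G,v)$, where $G$ is a finite undirected graph with vector attributes $a_G(u)$ and positive edge weights $w_{uu'}$, and $v$ is a vertex. Starting from $h^{(0)}_v=a_G(v)$, an MPNN computes
$$h_v^{(t)}=\phi_t\Big(h_v^{(t-1)},\ \mathsf{AGG}_t\{\!\{M_t(h_v^{(t-1)},h_u^{(t-1)},w_{uv})\mid u\in N(v)\}\!\}\Big),\qquad t\in[L],$$
and outputs the scalar $f_\theta(G,v)=h_v^{(L)}$. The aggregation is the coordinatewise minimum or maximum, or a linear combination of the messages with coefficients $\alpha_{vu}$. We allow $\alpha_{vu}=w_{uv}/\sum_{u'\in N(v)}w_{u'v}$ (*mean*), $\alpha_{vu}=w_{uv}/|V(G)|$ (*normalized sum*), and $\alpha_{vu}=1$ (*sum*). An empty aggregation is zero.

Each $M_t$ and $\phi_t$ consists of at most $m$ affine maps, each optionally followed by $\sigma$. All dimensions are at most $p$. All weights and biases lie in $[-B,B]$, where $B\ge1$. Of these, $P$ are trainable and the others are frozen, so $\Theta=[-B,B]^P$. Put
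$$J=2mL,\qquad \kappa=(p+1)B,\qquad \Lambda=J\kappa^J .$$

**Scale of an input** Let $s(G)$ be the maximum of $1$, the edge weights, and the absolute values of the attribute entries. Let $\Delta(G)$ be the maximum of $1$ and all sums $\sum_u\alpha_{vu}$ that occur in the network. The *scale* is $\omega(G,v)=s(G)\Delta(G)^L$. *Relative accuracy* $\varepsilon$ means $\|(f-f^*)/\omega\|_\infty\le\varepsilon$.

In the *bounded setting*, $\mathcal X$ consists of all inputs with attributes in a fixed bounded set and edge weights in a fixed compact subset of $(0,\infty)$. Moreover, either every layer uses min, max, or mean, or every layer uses the normalized sum. This covers the three aggregation schemes of Wittig et al. Here $\omega\le\Lambda^{O(1)}$, where constants may depend on the two fixed sets.

## 2 How few examples *can* suffice

We first treat general function classes and then turn to MPNNs.

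### 2.1 Extrapolation through an evidence regularizer

A *prior* is a probability space $(\Xi,\pi)$ with functions $g_\xi\colon\mathcal X\to\mathbb R$ such that $\xi\mapsto g_\xi(x)$ is measurable for each $x$. The main example is a network with random parameters. The *complexity* of $f$ at radius $r$ is
$$H(f,r)=\inf\{-\ln\pi(E)\mid E\text{ measurable},\ \|g_\xi-f\|_\infty\le r\text{ for all }\xi\in E\}.$$

**Definition 1.** For $\tau>0$, the *evidence regularizer* is
$$R_\tau(f)=\tau\,\sup_S\Big[-\ln\int e^{-\ell_S(g_\xi,f)/\tau}\,d\pi(\xi)-\frac{|S|}{8}\Big],$$
where $S$ ranges over all finite multisets in $\mathcal X$, including the empty one.

The integral measures how well the prior explains the values of $f$ on $S$. Hence $R_\tau(f)$ is large if a few values of $f$ are very unlikely under the prior. The definition involves neither the target nor the training set.

**Theorem 2.** *Fix a prior and $\varepsilon>0$, and let $R=R_{\varepsilon/3}$. Let $f^*$ be a uniform limit of functions in $\mathcal F$ with $H(f^*,\varepsilon/96)<\infty$. Then $\inf_{\mathcal F}\mathcal L_X$ is finite for every training set $X$, and some $S$ with*
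$$|S|\le16\,H(f^*,\varepsilon/96)$$
*certifies $f^*$ to accuracy $\varepsilon$ with margin $\varepsilon/3$.*

*Proof sketch.* Let $S$ nearly attain the supremum in $R(f^*)$. No further example raises this value by much, so the posterior given $S$ predicts $f^*$ well at every input. Now let $f$ fit $S$ but differ from $f^*$ at some $x$. Then $f(x)$ is unlikely under the posterior, and adding $x$ to $S$ shows that $R(f)$ exceeds $R(f^*)$ by a definite amount. The full proof is in Appendix B. ∎

With $\eta=1/|X|$, the admissible excess loss is $\varepsilon/(3|X|)$. The same expression appears in the covering theorem, but there $X$ is a cover of the input space.

**Comparison with the covering theorem** Theorem 2 assumes no metric on $\mathcal X$. If $\mathcal X$ is totally bounded, it recovers the covering bound up to a logarithmic factor and a rescaled radius. To see this, partition $\mathcal X$, for each $b\in\mathbb N$, according to a smallest $\varepsilon/(192b)$-cover. Take the uniform distribution on the functions that are constant on the cells, with values in a grid of mesh $\varepsilon/192$ in $[-b,b]$. Mix these distributions with weights $1/(b(b+1))$. Every $b$-Lipschitz target with $\|f^*\|_\infty\le b$ then has
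$$H(f^*,\varepsilon/96)=O\big(\mathcal N(\mathcal X,d,\varepsilon/(192b))\log(2b/\varepsilon)\big)$$
for $\varepsilon<1$. The learner need not know $b$.

**One regularizer for all accuracies** The regularizer in Theorem 2 depends on $\varepsilon$. This can be avoided. A *graded set* is a sequence $\mathbf S=(S_1,S_2,\dots)$ of finite multisets, all but finitely many of them empty. Put $N_k=\sum_{j\le k}|S_j|$ and
$$\Psi_k^{\mathbf S}(f)=-\ln\int\exp\Big(-\sum_{j\le k}2^j\ell_{S_j}(g_\xi,f)\Big)d\pi(\xi)-\frac{N_k}{16},\qquad R_{\mathrm{all}}(f)=\sup_{\mathbf S}\sum_{k\ge1}2^{-k-1}\Psi^{\mathbf S}_k(f).$$

**Theorem 3.** *Let $R=R_{\mathrm{all}}$ and $A,D\ge1$. Suppose that $f^*\in\mathcal F$ satisfies $H(f^*,r)\le D\ln(A/r)$ for all $r\in(0,1]$. For every $\varepsilon\in(0,1)$, there is $S$ with $|S|\le64D\ln(2\cdot10^4AD/\varepsilon)$ such that*
$$\min\{1,\|f-f^*\|_\infty\}\le\max\Big\{\varepsilon,\ \frac{12}{\eta}\Big(\mathcal L_X(f)-\inf_{\mathcal F}\mathcal L_X\Big)\Big\}$$
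*for all non-empty $X\supseteq S$, all $\eta\in(0,1/|X|]$, and all $f\in\mathcal F$.*

Thus, under a fixed regularizer, the worst-case error decays exponentially in the number of examples and grows only linearly in the optimization error. The proof is in Appendix C.

### 2.2 Nearly linear training sets for MPNNs

We now let the prior be the uniform distribution on the parameters.

**Theorem 4.** *Fix an MPNN architecture, let $\mathcal F=\{f_\theta\mid\theta\in\Theta\}$, and for $\varepsilon\in(0,1)$ put*
$$n(\varepsilon)=P\big(J\log(2pB)+\log(1/\varepsilon)\big).$$

1. *Let $\mathcal X$ be any set of inputs. There is a regularizer, Lipschitz in $\theta$, under which every $f^*\in\mathcal F$ is certified to relative accuracy $\varepsilon$ with margin $\varepsilon/3$ by at most $16P\ln(192B\Lambda/\varepsilon)=O(n(\varepsilon))$ examples.*
2. *In the bounded setting, there is a regularizer, Lipschitz in $\theta$, under which every $f^*\in\mathcal F$ is certified to absolute accuracy $\varepsilon$ with margin $\varepsilon/6$ by $O(n(\varepsilon))$ examples. The training graphs, and all graphs in the definition of the regularizer, have order at most $(\Lambda/\varepsilon)^{O(L)}$.*
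3. *For any set $\mathcal X$ of inputs, a single continuous regularizer gives the conclusion of Theorem 3, with relative error and $|S|=O(n(\varepsilon))$, for all $f^*\in\mathcal F$ and all $\varepsilon$.*

The proof is in Appendix D. At fixed depth, the graphs in the second part have order polynomial in $p$, $B$, and $1/\varepsilon$. So the saving does not come from packing a cover into a few huge graphs.

**Examples** Truncated PageRank and Bellman–Ford with $K$ steps have architectures with $P,J=O(K)$ and constant $p$ and $B$. The same holds for any $K$-round algorithm whose message and update maps are fixed ReLU networks. Each is therefore learned from $O(K^2+K\log(1/\varepsilon))$ examples. The first part also covers sum aggregation with unbounded degrees, where the covering theorem cannot apply (Wittig et al., 2026, Lemma 6).

For discrete classes, even the number of rounds may be unbounded.

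**Corollary 5.** *Let $\mathcal F$ be countable and equipped with a prefix-free code, and let $\varepsilon>0$. There is a regularizer under which every target with a $b$-bit codeword is certified to accuracy $\varepsilon$ with margin $\varepsilon/3$ by at most $12b$ examples.*

*Proof.* By Kraft's inequality, some prior gives mass at least $2^{-b}$ to every such target. Apply Theorem 2 and use $16\ln2<12$. ∎

The corollary applies to MPNNs with rational parameters, including those that repeat one layer $|V(G)|$ times. That class contains the vertex degree and the complete Bellman–Ford algorithm. Here we do not claim that the regularizer is continuous in the parameters.

## 3 When few examples *cannot* suffice

We give a lower bound for all learners, followed by much larger ones for standard regularizers. The proofs are in Appendix E.

### 3.1 Limits of every learning rule

**Proposition 6.** *For all integers $q\ge T\ge1$, there are an architecture with $B=3$, $p=O(q)$, $J=O(T)$, and $P=O(q^2T)$, and a set of inputs of scale $1$, with the following property. For every map from labeled training sets to functions, there is a target $f^*\in\mathcal F$ for which uniform error below $1/2$ requires more than $q^2T^2/8=\Omega(PJ)$ examples.*

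Hence the first part of Theorem 4 is optimal up to logarithmic factors, jointly in the number of parameters and the depth, for depth up to the order of the width.

### 3.2 Limits of certificates and norm penalties

For a fixed architecture, the tower can be removed without changing the regularizer. Under the certificate regularizer, however, one exponential remains.

**Proposition 7.**

1. *In the bounded setting, for every $f^*\in\mathcal F$ and $\varepsilon\in(0,1)$, there is $X$ with $|X|\le(\Lambda^{O(1)}/\varepsilon)^P$ such that $\mathcal L_X(f_\theta)<\varepsilon/(2|X|)$ implies $\|f_\theta-f^*\|_\infty\le\varepsilon$. This holds for every regularizer $R\ge0$.*
2. *For every $q$, there are an architecture in the bounded setting with $P=2q+1$ and a target $f^*\in\mathcal F$ with the following property. Let $R$ depend only on the weight matrices, as do certificates built from matrix norms. If $\varepsilon\le1/4$ and $|X|<\lfloor1/(4\varepsilon)\rfloor^q$, then some global minimizer of $\mathcal L_X$ has uniform error $2\varepsilon$.*

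Norm penalties fail on a simple counting task. Let $q$ be divisible by $4$. Consider stars with unit edge weights, whose center has attribute $0$ and whose leaves carry one-hot *colors* $e_j\in\mathbb R^q$. Let $C\subseteq[q]$ be the non-empty set of colors that occur. The inputs are the stars, rooted at the center, with $|C|\le q/4$ or $|C|\ge3q/4$. The target is $0$ in the first case and $1$ in the second.

**Theorem 8.** *There is $c>0$ such that the following holds for all large $q$ divisible by $4$. The counting task is expressed by a one-layer max-aggregation architecture with $P=O(q^2)$ and $B=q$. For every training set with at most $e^{cq}$ examples, some $\hat\theta\in\Theta$ has training error $0$ and uniform error $1$, and*
$$\|\hat\theta\|_2<\|\theta\|_2\quad\text{for every }\theta\in\mathbb R^P\text{ with }\|f_\theta-f^*\|_\infty\le1/4 .$$
*The same holds for the $\ell_1$-norm with $e^{c\sqrt q}$ in place of $e^{cq}$.*

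Consequently, for every regularization strength, any loss threshold that admits an accurate network also admits $\hat\theta$. In contrast, Theorem 4 certifies this task in the same architecture to constant accuracy with $O(q^2\log q)$ examples.

*Proof sketch.* A network that inspects only a random subset of the colors is correct on each fixed input with very high probability. A network that is correct on all inputs must react to many colors, which forces a larger norm. ∎

## 4 Limitations and future directions

Our results concern the amount of data and the admissible optimization error. The certificate regularizer is cheap to evaluate, whereas ours involves a supremum and an integral, and we know no polynomial-time method for either. As in the covering theorem, the training set is not constructed efficiently, and nothing is claimed about gradient descent. Our training set is chosen with knowledge of the target, while a cover serves all targets with the same certificate bound. For particular targets, dedicated arguments give smaller sets: $K+1$ examples suffice for $K$ steps of Bellman–Ford with one-dimensional aggregation (Wittig et al., 2026, Theorem 4).

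The main open question is whether a regularizer computable in polynomial time admits polynomial-size training sets for all expressible targets. Section 3.2 excludes the most common candidates.

## 5 Conclusion

We showed that worst-case extrapolation does not require covering the space of graphs. Under the evidence regularizer, the number of examples is governed by the prior mass near the target. *For ReLU MPNNs, this reduces the training set from a tower of exponentials to $\tilde O(PJ)$ examples, and no learning rule can save more than logarithmic factors in general.*

## A Related work

**Worst-case guarantees for MPNNs** The closest work is Wittig et al. (2026), whose loss and learning goal we adopt. Qian et al. (2026) use a covering argument for facility location. Nerem et al. (2025) treat Bellman–Ford with a sparsity penalty. Numeroso (2026) shows that accurate min-aggregation networks with non-negative weights contain exact pure dynamic programs. Fetrat Qharabagh et al. (2026) obtain exact execution on bounded-degree graphs by training infinite-width ensembles on local instructions. Our results allow weights of any sign and any expressible target, and they supervise only the output.

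**Machine teaching** Choosing examples for a learner with a fixed bias is preference-based teaching (Gao et al., 2017). The requirement that a guarantee survive additional correct examples is due to Goldman and Mathias (1996). For a finite Boolean class $\mathcal C$, a halving argument gives a preference order with teaching sets of size $\log_2|\mathcal C|$ (Doliwa et al., 2014). Theorem 2 is a counterpart for infinite real-valued classes, where a Lipschitz penalty replaces the order and all near-minimizers are controlled. Liu and Zhu (2016) study teaching for regularized linear learners.

**Borrowed techniques** The logarithm in Definition 1 is the potential of exponential weights (Vovk, 1990; Littlestone and Warmuth, 1994). Prior mass near the target is a standard complexity measure in Bayesian statistics (Ghosal et al., 2000). Multiscale potentials appear in contextual search (Liu et al., 2021) and in online regression (Doron-Arad et al., 2026). Our step is to maximize the potential over samples labeled by the hypothesis itself and to use the result as a regularizer. Lemma 11 uses sampling in the spirit of Levie (2023), and Proposition 6 uses bit extraction (Bartlett et al., 1998). Theorem 8 is inspired by the gap between deterministic and randomized counting of distinct elements (Alon et al., 1999).

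## B Proof of Theorem 2

For a finite list $Z$ of triples $(x_i,y_i,\beta_i)\in\mathcal X\times\mathbb R\times(0,\infty)$, define
$$\Phi(Z)=-\ln\int\exp\Big(-\sum_i\beta_i|g_\xi(x_i)-y_i|\Big)d\pi(\xi).$$

**Lemma 9.**

- *(a) We have $0\le\Phi(Z)<\infty$, and adding triples does not decrease $\Phi$.*
- *(b) Changing $y_i$ by $\delta$ changes $\Phi$ by at most $\beta_i|\delta|$.*
- *(c) If $y_i=f(x_i)$ for all $i$, then $\Phi(Z)\le H(f,r)+r\sum_i\beta_i$ for all $r>0$.*
- *(d) Fix $x$ and $\beta$, and let $\Gamma(y)$ be the increase of $\Phi$ when $(x,y,\beta)$ is added to $Z$. If $\Gamma(y)\le1/4$ and $\beta|y-y'|\ge3$, then $\Gamma(y')\ge5/4$.*

*Proof.* The integrand lies in $(0,1]$ and does not increase when triples are added, which gives (a). In (b), it changes by a factor between $e^{-\beta_i|\delta|}$ and $e^{\beta_i|\delta|}$. For (c), restrict the integral to a set $E$ as in the definition of $H$.

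For (d), let $\rho$ be the probability measure whose density with respect to $\pi$ is proportional to the integrand. Then
$$e^{-\Gamma(y)}=\int e^{-\beta|g_\xi(x)-y|}\,d\rho(\xi).$$
For $a,b\ge0$, we have $e^{-a}+e^{-b}\le1+e^{-a-b}$. The triangle inequality therefore gives $e^{-\Gamma(y)}+e^{-\Gamma(y')}\le1+e^{-3}$. Hence
$$e^{-\Gamma(y')}\le1+e^{-3}-e^{-1/4}<0.28<e^{-5/4}.\qquad∎$$

*Proof of Theorem 2.* Put $\tau=\varepsilon/3$. Let $V_S(f)$ be the bracket in Definition 1. It equals $\Phi-|S|/8$ for the triples $(x,f(x),1/\tau)$ with $x\in S$.

**Size.** Lemma 9(c) gives $V_S(f)\le H(f,\tau/16)-|S|/16$. In particular, $R(f^*)<\infty$, and
$$V_S(f)\ge0\quad\Longrightarrow\quad|S|\le16H(f,\tau/16).\tag{1}$$
Since $V_\emptyset=0$, we can choose $S$ with $V_S(f^*)\ge\max\{0,R(f^*)/\tau-1/8\}$. By (1), $|S|\le n:=16H(f^*,\tau/32)$, as claimed.

**Growth.** Let $f\colon\mathcal X\to\mathbb R$ satisfy $|f(x)-f^*(x)|>\varepsilon=3\tau$ for some $x$. Let $S'$ be $S$ with one copy of $x$ added. Define $\Gamma$ as in Lemma 9(d), with $S$ labeled by $f^*$ and $\beta=1/\tau$. Then
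$$\Gamma(f^*(x))=V_{S'}(f^*)-V_S(f^*)+\tfrac18\le\tfrac14,$$
so $\Gamma(f(x))\ge5/4$. Relabeling $S$ by $f$ and using Lemma 9(b), we obtain
$$\frac{R(f)}{\tau}\ge V_{S'}(f)\ge V_S(f^*)+\frac54-\frac18-\frac{\ell_S(f,f^*)}{\tau}\ge\frac{R(f^*)}{\tau}+1-\frac{\ell_S(f,f^*)}{\tau}.$$
Thus
$$\|f-f^*\|_\infty>\varepsilon\quad\Longrightarrow\quad\ell_S(f,f^*)+R(f)\ge R(f^*)+\varepsilon/3.\tag{2}$$
For $X\supseteq S$ and $\eta\le1/|X|$, every $f$ satisfies
$$\mathcal L_X(f)-\mathcal L_X(f^*)\ge\eta\big(\ell_S(f,f^*)+R(f)-R(f^*)\big).\tag{3}$$

**The infimum.** If $\|f-f^*\|_\infty\le\tau/32$, then $H(f,\tau/16)\le H(f^*,\tau/32)$. By (1), the suprema defining $R(f)$ and $R(f^*)$ may both be restricted to multisets of size at most $n$. Lemma 9(b) now gives
$$|R(f)-R(f^*)|\le n\|f-f^*\|_\infty.\tag{4}$$
Since $f^*$ is a uniform limit of members of $\mathcal F$, it follows that $\inf_{\mathcal F}\mathcal L_X\le\mathcal L_X(f^*)<\infty$. Together with (2) and (3), this proves the theorem. ∎

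## C Proof of Theorem 3

Write $V_{\mathbf S}(f)=\sum_{k\ge1}2^{-k-1}\Psi_k^{\mathbf S}(f)$. By Lemma 9(b), changing the label of one example in $S_j$ by $\delta$ changes this sum by at most
$$2^j|\delta|\sum_{k\ge j}2^{-k-1}=|\delta|.\tag{5}$$

**A small near-maximizer.** For a graded set $\mathbf S$, abbreviate $\Psi_k=\Psi_k^{\mathbf S}(f^*)$, with $\Psi_0=0$. For $K\ge0$, put
$$Y_K=\sum_{k\ge K}2^{K-1-k}\Psi_k,\qquad h_K=D\ln(64A2^K).$$
Lemma 9(c) with $r=2^{-k}/32$ gives $\Psi_k\le D\ln(32A2^k)-N_k/32$. The weights in $Y_K$ sum to $1$, and $k$ has mean $K+1$ under them. Since $N_k$ is non-decreasing,
$$Y_K\le h_K-N_K/32.\tag{6}$$
As $V_{\mathbf S}(f^*)=Y_0$, this shows that $R(f^*)<\infty$.

Let $\mathbf S^{\le K}$ be obtained by emptying all levels above $K$. Using $Y_K=(\Psi_K+Y_{K+1})/2$, we find
$$V_{\mathbf S}(f^*)-V_{\mathbf S^{\le K}}(f^*)=2^{-K-1}(Y_{K+1}-\Psi_K)=2^{-K}(Y_{K+1}-Y_K)=2^{-K}(Y_K-\Psi_K).\tag{7}$$

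Given $\zeta>0$, choose $\mathbf S$ with $V_{\mathbf S}(f^*)\ge R(f^*)-\zeta$. It has only finitely many distinct truncations, one of which is $\mathbf S$ itself. Replace it by the best of them. Then (7) is non-negative for every $K\ge0$, so $0\le Y_0\le Y_1\le\cdots$. By (6), $N_K\le32h_K$. Since $\Psi_K\ge-N_K/16$, the quantity in (7) is at most
$$2^{-K}(h_K+N_K/32)\le2^{1-K}h_K .$$

Let $Q=A(1536D/\varepsilon)^2$ and choose $K$ with $Q\le2^K<2Q$. From $\ln z<\sqrt z$, we get
$$2^{1-K}h_K<16D\sqrt A\,2^{-K/2}\le\varepsilon/96 .$$
So, for small enough $\zeta$, the graded set $\mathbf T=\mathbf S^{\le K}$ satisfies
$$V_{\mathbf T}(f^*)\ge R(f^*)-\varepsilon/96.\tag{8}$$
Let $S$ be the multiset sum of its levels. Then
$$|S|\le32h_K\le32D\ln\big(128\cdot1536^2A^2D^2/\varepsilon^2\big)\le64D\ln(2\cdot10^4AD/\varepsilon).$$

**Growth.** Suppose that $\delta=\min\{1,|f(x)-f^*(x)|\}\ge\varepsilon$ for some $x$. Let $j$ be the least integer with $3\cdot2^{-j}\le\delta$, and put $u=2^{-j-1}$. Then $j\ge2$ and $u>\delta/12$. In particular, $\varepsilon/96\le u/8$.

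Add $x$ to level $j$ of $\mathbf T$. Let $W(y)$ be the value of the sum defining $V$ when the new example has label $y$ and the others are labeled by $f^*$. Let $\Gamma(y)$ be the resulting increase of the logarithmic term at level $j$. The logarithmic terms at higher levels do not decrease, and $N_k$ increases by one for each $k\ge j$. By (8),
$$W(y)\ge V_{\mathbf T}(f^*)+u\Gamma(y)-\frac{2^{-j}}{16}\ge R(f^*)+u\Big(\Gamma(y)-\frac14\Big).$$
Since $W(f^*(x))\le R(f^*)$, we have $\Gamma(f^*(x))\le1/4$. Lemma 9(d) with $\beta=2^j$ gives $\Gamma(f(x))\ge5/4$, so $W(f(x))\ge R(f^*)+u$. By (5), $R(f)\ge W(f(x))-\ell_S(f,f^*)$. Hence
$$\ell_S(f,f^*)+R(f)-R(f^*)\ge\delta/12.\tag{9}$$
Now apply (3), use $\inf_{\mathcal F}\mathcal L_X\le\mathcal L_X(f^*)$, and take the supremum over $x$. ∎

**Continuity.** By (5) and (8), $R(f^*)-R(f)\le\varepsilon/96+|S|\,\|f-f^*\|_\infty$ for every $f$. The bound on $|S|$ depends only on $A$, $D$, and $\varepsilon$. Thus $R_{\mathrm{all}}$ is uniformly continuous on the functions that satisfy the complexity bound with given $A$ and $D$.

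## D Proof of Theorem 4

We first control the dependence on the parameters and then reduce to small graphs.

**Lemma 10.** *On input $(G,v)$, every value computed by the network has absolute value at most $\kappa^J\omega(G,v)$. Moreover, $\|(f_\theta-f_{\theta'})/\omega\|_\infty\le\Lambda\|\theta-\theta'\|_\infty$ for all $\theta,\theta'\in\Theta$.*

*Proof.* Let $\delta=\|\theta-\theta'\|_\infty$, and run both networks in parallel. We maintain a bound $U\ge1$ on all values so far and a bound $E$ on their discrepancies. Initially, $(U,E)=(s(G),0)$. After an affine layer, with or without $\sigma$, the pair $(\kappa U,\kappa(E+\delta U))$ is valid. After an aggregation, $(\Delta(G)U,\Delta(G)E)$ is valid. There are at most $J$ affine layers and $L$ aggregations, so the final bounds are at most $\kappa^J\omega$ and $J\delta\kappa^J\omega$. ∎

**Lemma 11.** *In the bounded setting, let $\delta\in(0,1)$, $\theta,\theta'\in\Theta$, and $x\in\mathcal X$. There is $x'\in\mathcal X$ of order at most $(\Lambda/\delta)^{O(L)}$ such that $|f_\theta(x)-f_\theta(x')|\le\delta$ and $|f_{\theta'}(x)-f_{\theta'}(x')|\le\delta$.*

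*Proof.* Let $x=(G,v)$ and $U=\kappa^J\sup\omega=\Lambda^{O(1)}$. We construct $x'=(G',v')$ with a map $\iota\colon V(G')\to V(G)$ that sends $v'$ to $v$, preserves attributes, and maps edges to edges of the same weight.

Use $\iota$ to copy to $G'$ the messages that the two networks compute on $G$. Each directed edge then carries at most $2pL$ numbers. For either network, the *defect* at a vertex $u$ and layer $t$ is the $\ell_\infty$-distance between the aggregate of the copied messages at $u$ in $G'$ and the true aggregate at $\iota(u)$ in $G$.

Suppose that all defects at distance less than $L$ from $v'$ are at most $\zeta$. Let $e_t$ be the largest $\ell_\infty$-distance between $h_u^{(t)}$ in $G'$ and $h^{(t)}_{\iota(u)}$ in $G$, over all $u$ within distance $L-t$ of $v'$. Then $e_0=0$ and $e_t\le\kappa^{2m}\Delta(G')(e_{t-1}+\zeta)$, so $e_L\le LU\zeta$. It therefore suffices to achieve $\zeta=\delta/(LU)$. Let $b$ be an integer to be chosen.

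**Min, max, and mean.** Grow a tree of depth at most $L$ from $v'$. The *candidates* of a vertex $u$ are the neighbors of $\iota(u)$ other than the image of the parent of $u$. If there are at most $b$ candidates, give $u$ one child for each. All defects at $u$ are then zero.

Otherwise, give $u$ one child for each of $b$ independent uniform candidates. Add at most $2pL$ further children, which attain the extremum over the candidates for each network, each min or max layer, and each coordinate. Those layers then have zero defect.

A mean is a quotient $\sum wM/\sum w$ in each coordinate. By Chebyshev's inequality and a union bound, some draw has all sample averages of $wM$ within $O(U\sqrt{pL/b})$, and that of $w$ within $O(\sqrt{pL/b})$, of the averages over all candidates. Divide numerator and denominator by $b$ in $G'$, and by the number of candidates in $G$. The parent and the additional children then contribute $O(UpL/b)$ to the numerators and $O(pL/b)$ to the denominators. The denominators are at least the smallest admissible edge weight, and the quotients are bounded by $U$. Hence the defect is $O(UpL/\sqrt b)$. The tree has at most $(b+2pL+1)^L$ vertices.

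**Normalized sum.** Let $V(G')=[b]$ and $v'=1$, and choose $\iota(2),\dots,\iota(b)$ independently and uniformly from $V(G)$. Join $i$ and $j$ exactly if their images are adjacent. The aggregate of copied messages at $i$ is an average of $b$ terms of size $O(U)$, where non-neighbors contribute zero. Given $\iota(i)$, the terms with $j\notin\{1,i\}$ are independent, and their expectation is the true aggregate. By Hoeffding's inequality and a union bound over $2pLb$ coordinates, some draw has all defects $O(U\sqrt{\log(2pLb)/b})$.

In both cases, $b=(\Lambda/\delta)^{O(1)}$ suffices. ∎

*Proof of Theorem 4.* Let $\pi$ be uniform on $\Theta$ and $g_\theta=f_\theta/\omega$. For $r\le1$, the parameters within $\ell_\infty$-distance $r/\Lambda$ of a given $\theta$ have mass at least $(r/(2B\Lambda))^P$. By Lemma 10,
$$H(f_\theta/\omega,r)\le P\ln(2B\Lambda/r)\qquad\text{for all }\theta\in\Theta.\tag{10}$$

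**Part 1.** Use $R(f)=R_{\varepsilon/3}(f/\omega)$, and apply (2) to $f/\omega$ and $f^*/\omega$. Since $\omega\ge1$, we have $\ell_S(f,f^*)\ge\ell_S(f/\omega,f^*/\omega)$. So the conclusion of (2) holds with the unweighted $\ell_S(f,f^*)$ whenever the relative error exceeds $\varepsilon$. Then (3) and $f^*\in\mathcal F$ give the certification, and (10) gives the size $n=16P\ln(192B\Lambda/\varepsilon)$. As (10) holds for every $\theta$, the argument for (4) shows that $R$ is $n\Lambda$-Lipschitz in $\theta$.

**Part 2.** Let $\mathcal X_0$ consist of the inputs that obey the order bound of Lemma 11 for $\delta=\varepsilon/4$. Apply Theorem 2 on $\mathcal X_0$, with $g_\theta=f_\theta$ and accuracy $\varepsilon/2$. The bound (10) holds for $f_\theta$ with $\Lambda\sup\omega=\Lambda^{O(1)}$ in place of $\Lambda$. This gives the size and the Lipschitz property as before. Every $f_\theta$ with excess loss below $\eta\varepsilon/6$ is within $\varepsilon/2$ of $f^*$ on $\mathcal X_0$. By Lemma 11, it is within $\varepsilon/2+2\delta=\varepsilon$ on $\mathcal X$.

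**Part 3.** Use $R(f)=R_{\mathrm{all}}(f/\omega)$, with $D=P$ and $A=2B\Lambda$. Argue as in Part 1, with (9) in place of (2). Since $P\le Jp(p+1)\le\Lambda$, the size is $O(n(\varepsilon))$. Continuity follows from Appendix C and Lemma 10. ∎

## E Proofs of the lower bounds

### E.1 Proof of Proposition 6

There is one input for each $(i,j,l,t)\in[q]^2\times[T]^2$. It is a single edge of weight $1$ whose endpoints have attribute $(x,y,z,u)=(e_i,e_j,e_l,e_t)$. We show that one update network expresses every labeling $(\beta_{ijlt})$ by bits. Put
$$a_{ijl}=\sum_{t=1}^T2\beta_{ijlt}3^{-t}\in[0,1).$$

The network ignores the aggregate. It carries along the attribute and two non-negative registers $s$ and $o$, both initially zero. For $l'=1,\dots,T$, it performs
$$s\leftarrow s+\sum_{i'}\sigma\Big(\sum_{j'}a_{i'j'l'}\,y_{j'}+x_{i'}+z_{l'}-2\Big).$$
Afterwards, $s=a_{ijl}$. For $t'=1,\dots,T$, it then performs
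$$\beta\leftarrow\sigma(3s-1)-\sigma(3s-2),\qquad s\leftarrow3s-2\beta,\qquad o\leftarrow o+\sigma(\beta+u_{t'}-1).$$
In round $t'$, we have $\beta=\beta_{ijlt'}$, so the final value of $o$ is $\beta_{ijlt}$. Each of the $2T$ rounds takes $O(1)$ layers of width $O(q)$ with parameters in $[-3,3]$.

Let $n=q^2T^2$. No function has error below $1/2$ for two different labelings, so the $2^n$ targets require different labeled training sets. For $k=\lfloor n/8\rfloor$, the number of bit-labeled multisets of size at most $k$ is
$$\binom{2n+k}{k}\le(17e)^{n/8}<2^n.\qquad∎$$

### E.2 Proof of Proposition 7

**Upper bound.** Divide $\Theta$ into $\lceil4B\Lambda\sup\omega/\varepsilon\rceil^P$ equal cubes. By Lemma 10, networks in the same cube differ by at most $\varepsilon/2$ everywhere. For each cube that contains a network with error above $\varepsilon$, put an input witnessing this error into $X$. If there is no such cube, take any single input. Every network in such a cube has empirical loss above $\varepsilon/(2|X|)$.

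**Lower bound.** For attributes $a=a_G(v)\in[0,1]^q$, consider
$$f_{z,z',c}(G,v)=\sigma\Big(c-\sum_{i=1}^q\big[\sigma(a_i-z_i)+\sigma(z_i'-a_i)\big]\Big).$$
Only the $2q+1$ biases are trainable, so $R$ is constant. The choice $c=0$ gives the target $f^*=0$. The choice $z'=z$ and $c=2\varepsilon$ gives a function with value $2\varepsilon$ at $a=z$ that vanishes outside the open cube of side $4\varepsilon$ around $z$. There are $\lfloor1/(4\varepsilon)\rfloor^q$ disjoint such cubes in $[0,1]^q$. A smaller training set misses one of them, and the corresponding function is a global minimizer. ∎

### E.3 Proof of Theorem 8

On a star with color set $C$, the architecture computes
$$z(C)=\max_{j\in C}\sigma\big(W_2\sigma(W_1e_j+b_1)+b_2\big),\qquad f_\theta(C)=W_4\sigma(W_3z(C)+b_3)+b_4,$$
where $W_1,W_2\in\mathbb R^{q\times q}$, $W_3\in\mathbb R^{2\times q}$, and $W_4\in\mathbb R^{1\times2}$. For $s\in\{1,2\}$, let $|W|_s$ be the entrywise $s$-norm. It satisfies $\|Wx\|_s\le|W|_s\|x\|_s$.

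**Accurate networks have large norm.** Suppose that $\|f_\theta-f^*\|_\infty\le1/4$. Let $C$ index the $3q/4$ columns of $W_1$ with the smallest $s$-norms. Each of these has norm at most $(4/q)^{1/s}|W_1|_s$. Fix $j_0\in C$. For each coordinate $i$,
$$|z_i(C)-z_i(\{j_0\})|\le\|(W_2)_{i,\cdot}\|_s\cdot2(4/q)^{1/s}|W_1|_s .$$
The targets at $C$ and $\{j_0\}$ are $1$ and $0$, so
$$\frac12\le|f_\theta(C)-f_\theta(\{j_0\})|\le2(4/q)^{1/s}\prod_{i=1}^4|W_i|_s .$$
Thus $\prod_i|W_i|_s^s\ge q/64$. The inequality of arithmetic and geometric means gives
$$\|\theta\|_s^s\ge4(q/64)^{1/4}=\sqrt2\,q^{1/4}.\tag{11}$$

**Sampling networks have small norm.** For $I\subseteq[q]$ with $|I|=k$ and for $\lambda,\mu>0$, set
$$W_1=W_2=\lambda\operatorname{diag}(1_I),\qquad W_3=\frac{4\mu}{\lambda^2k}\begin{pmatrix}1_I^\top\\1_I^\top\end{pmatrix},\qquad b_3=-\mu\begin{pmatrix}3/2\\5/2\end{pmatrix},\qquad W_4=\frac1\mu(1,-1),$$
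and let the other biases vanish. This network $\theta_I$ outputs $\psi(|C\cap I|/k)$, where
$$\psi(t)=\sigma(4t-3/2)-\sigma(4t-5/2).$$
The function $\psi$ has values in $[0,1]$. It equals $0$ for $t\le3/8$ and $1$ for $t\ge5/8$. In particular, $I=[q]$ with $\lambda=\mu=1$ expresses $f^*$.

For $s=2$, take $k=\lfloor10^{-7}q\rfloor$, $\lambda=k^{-3/8}$, and $\mu=k^{-1/8}$. Then
$$\|\theta_I\|_2^2=36k^{1/4}+8.5k^{-1/4}\le45k^{1/4}<q^{1/4}.$$
For $s=1$, take $k=\lfloor10^{-3}\sqrt q\rfloor$ and $\lambda=\mu=k^{-1/2}$. Then
$$\|\theta_I\|_1=12k^{1/2}+4k^{-1/2}\le16k^{1/2}<q^{1/4}.$$
Both values lie below the bound (11), and all entries lie in $[-q,q]$.

**Some sampling network fits the data.** Choose $I$ uniformly among the $k$-subsets of $[q]$. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), $|C\cap I|/k$ deviates from $|C|/q$ by more than $1/8$ in a given direction with probability at most $e^{-k/32}$. Hence, if $|X|<e^{k/32}$, some $\theta_I$ has zero training error. On the star with color set $I$, this network outputs $1$, whereas the target is $0$. ∎

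### E.4 The size of the cover

For completeness, we verify the count quoted in the introduction. On graphs with unit weights and attributes in $[-1,1]$, the max-aggregation pseudo-metric of Wittig et al. starts from $d_0(u,u')=|a(u)-a(u')|$. The distance $d_t(u,u')$ is $d_{t-1}(u,u')$ plus the Hausdorff distance between the two neighborhoods under $d_{t-1}$.

Define two tree types of height $0$, with attributes $\pm1$. A type of height $t\ge1$ is a root whose children realize a non-empty set of types of height $t-1$. Its attribute is $-1/2$, $0$, or $1/2$, according to $t\bmod3$. The numbers of types satisfy $T_0=2$ and $T_t=2^{T_{t-1}}-1$, so $T_4=2^{127}-1$.

In such trees, two vertices $u,u'$ of height $t$ with different types satisfy $d_t(u,u')\ge1/2$. This is clear for $t=0$. For $t\ge1$, one of them, say $u$, has a child whose type does not occur among the children of $u'$. By induction, this child has distance at least $1/2$ from each of them. Its attribute also differs by at least $1/2$ from that of the parent of $u'$, if there is one. This proves the claim.

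Hence every $r$-cover under $d_L$ with $r<1/4$ has at least $T_L$ elements. The covering theorem uses a radius $r<1/6$.
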